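# Sharp Dimension Bounds for Multisine Exploration of Constrained-Input Nonlinear Systems with Controllable Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine how much of the state space must be explored when sinusoids are added to a saturated policy. Consider a smooth system with $n$ states and $m$ inputs whose linearization along trajectories satisfies the controllability rank condition. Let each input carry $K$ sinusoids, with all frequencies rationally independent. Under a fixed or convergent policy, every limiting state distribution of every bounded trajectory has Hausdorff dimension at least $\min\{K,n\}$, and it has a density if $K\ge n+1$. The dimension bound is attained for all $K$ and $n$. The amplitudes are arbitrary and the response may be chaotic. For analytic closed loops, Hörmander's condition can replace the rank condition when $K\ge2n$. For analytic data and $K\ge n+m+1$, we deduce that a small average Bellman error over short reinforcement intervals certifies near-optimality on a sublevel set of a nonnegative critic. The constants depend on an analytic bound for the networks and not on their width.

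## 1 Introduction

Adaptive dynamic programming solves constrained-input optimal control problems by fitting neural networks (NNs) to the Hamilton-Jacobi-Bellman (HJB) equation [1], [2]. Its model-free versions add an exploration signal to the input and use data from a single trajectory [3]-[5]. A typical signal is that of Zhao and Guo [4], a sum of one hundred sinusoids placed inside the saturation. Such a signal is chosen without regard to the size of the NNs. For it to serve arbitrarily rich NNs, the trajectory should fill a set of full dimension. In [4] persistence of excitation (PE) is assumed, and [5] remarks that no verifiable method ensures it for nonlinear systems.

For linear systems, PE is decided by counting spectral lines [6]. Nonlinear criteria are given in [7] for solutions of autonomous systems and in [8] for polynomial regressors. These criteria are conditions on the state trajectory. With random inputs, excitation of analytic regressors can be proved [9], and Hörmander-type theorems give the state a density [10], [11]. Those arguments use fresh randomness. A multisine has only finitely many phases, and the state may depend on them in a merely measurable way.

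Another way to view the question is as a projection problem, as was done for geodesic flows on surfaces in [12]. The phases label a $K$-dimensional set of trajectories, and evaluation at time $t$ projects this set to the state space. For a chain of integrators these maps are of the linear type treated by Gan, Guo and Wang [13], who proved the sharp dimension bound by decoupling. Related nonlinear estimates are known for families of plane curves [14], [15]. To our knowledge, no corresponding bound has been published for nonlinear control systems of arbitrary order.

In this paper we prove that bound for systems with controllable linearizations. We use the decoupling theorem of Bourgain, Demeter and Guth [16]. Our Lemma 1 is a variant of the linear estimates in [13], and advancing through small ranges of scales is an idea from [18], [19]. The new difficulty is that linearization fails on part of the range of scales that the linear proof needs. We show that what is lost there is exactly recovered by decoupling in the state directions as well as the input directions.

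Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 gives two examples, the first of which shows sharpness.

## 2 Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad |u_j|\le\lambda\ \ (j=1,\dots,m),\tag{1}$$
where $f$ and $g=[g_1,\dots,g_m]$ are $C^\infty$ and $f(0)=0$. As in [1], [4], the performance index is
$$\mathcal J=\int_0^\infty\big(Q(x)+U(u)\big)dt,\qquad U(u)=2\sum_jr_j\int_0^{u_j}\lambda\tanh^{-1}(z/\lambda)\,dz,\tag{2}$$
with $R={\rm diag}(r_1,\dots,r_m)>0$. Let $V^*$ be the infimum of $\mathcal J$ over all measurable inputs that meet the constraint.

For a smooth actor output $v(x)$, the exploring input is
$$u=\lambda\tanh\Big(\frac{v(x)+s}{\lambda}\Big),\qquad s_j=\sum_{k=1}^Ka_{jk}\sin\theta_{jk},\qquad\dot\theta_{jk}=\omega_{jk}.\tag{3}$$
Throughout, all $a_{jk}\ne0$ and the $mK$ frequencies are linearly independent over $\mathbb Q$. The closed loop is a flow on $\mathbb R^n\times\mathbb T^{mK}$:
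$$\dot x=F(x,s),\qquad\dot\theta=\omega.\tag{4}$$

**Definition 1.** Fix a compact set $\Omega$. A *run* is a solution of (1) that stays in $\Omega$ for $t\ge0$ and whose input differs from (3) by a term tending to zero. An *occupation measure* of $x$, or of $(x,s)$, is a weak limit of its distributions over time intervals whose lengths tend to infinity.

The vanishing term allows online learning with actor weights that converge.

Let $\mathcal S$ be the compact set of points $(x,\theta)$ whose entire orbit under (4) has its state in $\Omega$. A limiting distribution $\mathbb P$ of $(x,\theta)$ along a run annihilates the derivative along (4) of every smooth function. Hence $\mathbb P$ is invariant and is carried by $\mathcal S$. Every occupation measure is an image of such a $\mathbb P$. By rational independence, the $\theta$-marginal of any invariant probability measure is Haar measure.

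Along a trajectory of (4), define
$$b_{j,0}=\partial F/\partial s_j,\qquad b_{j,i+1}=F_xb_{j,i}-\dot b_{j,i}.\tag{5}$$
The vector $b_{j,i}$ is a smooth function of $x,s,\dots,s^{(i)}$.

**Definition 2.** A point $(x,\theta)$ is *regular* if the vectors $b_{j,i}$, $1\le j\le m$, $i\ge0$, span $\mathbb R^n$ there.

This is the Silverman-Meadows rank condition for the linearization [20]. It is preserved by changes of coordinates and by invertible feedback. Thus every point is regular, for all $v$ and $s$, if (1) is locally linearizable by static feedback at each state.

## 3 Multisine Exploration and the Exploration-HJB Equation

**Assumption 1.** Every point of $\mathcal S$ is regular.

**Theorem 1.** *Let Assumption 1 hold, and let $\nu$ be an occupation measure of $x$ for any run.*

*a. $\nu$ vanishes on every Borel set of Hausdorff dimension less than $\min\{K,n\}$.*

*b. If $K\ge n+1$, then $\nu$ has a density in $L^q(\mathbb R^n)$ for some $q>1$.*

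*c. If $K\ge n+m+1$, then every occupation measure of $(x,s)$ has a density in $L^q(\mathbb R^{n+m})$ for some $q>1$.*

*The exponent $q$ and the bound on the $L^q$ norm depend only on $F$, $\Omega$ and the multisine.*

The next result covers systems that may have uncontrollable linearizations along some trajectories.

**Theorem 2.** *Let $f,g,v$ be real-analytic. Suppose that $g_1,\dots,g_m$ and their iterated Lie brackets with $f,g_1,\dots,g_m$ span $\mathbb R^n$ at each point of $\Omega$. If $K\ge2n$, then Assumption 1 holds. In particular, every occupation measure of $x$ has a density.*

**Corollary 1.** *Let Assumption 1 hold and $K\ge n$. Then every finite vector $\phi$ of linearly independent real-analytic functions on $\mathbb R^n$ is PE along every run.*

*Proof.* Otherwise there are unit vectors $c_k$ and intervals of length $k$ on which the mean of $(c_k^\top\phi)^2$ tends to zero. A subsequence gives an occupation measure carried by the zero set of a nonzero analytic function. That set has dimension at most $n-1$, which contradicts Theorem 1a. ∎

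Now let $\hat V$ be a critic NN, $\hat v$ an actor NN and $\hat u=\lambda\tanh(\hat v/\lambda)$. They need not be the networks that generated the run. Their error in the exploration-HJB equation of [4], with reinforcement interval $T$, is
$$E(t)=\hat V(x(t))-\hat V(x(t-T))+\int_{t-T}^t\Big(Q+U(\hat u)+2\hat v^\top R(u-\hat u)\Big)d\tau.\tag{6}$$
It is computed without knowledge of $f$ or $g$. Put
$$\mathcal E=\liminf_{t\to\infty}\frac1{tT}\int_T^t|E(\tau)|\,d\tau.$$

**Assumption 2.** The system and the NNs satisfy:

a. $f,g,Q$ are real-analytic on $\mathbb R^n$, $Q(0)=0$, and $Q(x)\ge q_0|x|^2$ with $q_0>0$.

b. $\Omega$ is a closed ball centered at $0$, and $\Omega\times[-\lambda,\lambda]^m$ lies in the open ball of radius $r_0$ about $0$.

c. $\hat V\ge0$ on $\Omega$, $\hat V(0)=0$ and $\hat v(0)=0$.

d. For each $k\ge0$, the partial derivatives of order $k$ of $\hat V$ and $\hat v$ are bounded by $C_0^{k+1}k!$ on $|x|\le2r_0$.

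**Theorem 3.** *Let Assumptions 1 and 2 hold and $K\ge n+m+1$. There are $C,\gamma>0$, independent of the run and of $T\le1$, and depending on the NNs only through $C_0$, with the following property. Suppose that $\epsilon:=C(\mathcal E+T)^\gamma<1$. Then from every $x_0\in\Omega$ with $\hat V(x_0)<\min_{\partial\Omega}\hat V$, the policy $\hat u$ drives (1) to the origin with cost*
$$\mathcal J\le\frac{1+\epsilon}{1-\epsilon}\,V^*(x_0).$$

The conclusion includes initial states that the run never approaches.

## 4 Proof of Theorem 1

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. The symbol ${\rm avg}$ denotes a mean, and $\Delta_Z\psi=\psi(\cdot+Z)-\psi$. The *spectrum* of a function is the support of its Fourier transform.

We cut off $F$ outside a neighborhood of $\Omega$ and regard $x$ as a point of a large flat torus $\mathbb X$. The main estimate holds for every smooth $F$.

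**Proposition 1.** *Let $\mathcal S$ be a compact set of regular points of (4). For each $\varepsilon>0$ there are $p>n+1$ and $C$ such that*
$$\Big|\int\varphi(x)\,d\mathbb P\Big|\le C\Lambda^{(n-K+\varepsilon)/p}\|\varphi\|_{L^p(\mathbb X)}\tag{7}$$
*for every invariant probability measure $\mathbb P$ on $\mathcal S$, every $\Lambda\ge1$, and every $\varphi$ with spectrum in $\Lambda/2\le|\xi|\le2\Lambda$.*

We first show that the time average of $\varphi$ along most short trajectories is insensitive to certain small perturbations. Regularity then implies that these same perturbations average $\varphi$ to zero.

### 4.1 A linear estimate

We use the following form of the decoupling theorem [16], [17]. Let $d\ge1$ and $p\ge d(d+1)$. Divide $[0,1]$ into $B$ equal intervals, where $B$ is a power of two. Suppose that $\psi_i$ is a Schwartz function on $\mathbb R^d$ whose spectrum lies within $B^{-d}$ of the arc $(\vartheta,\dots,\vartheta^d)$ over the $i$th interval. Then, for every $\varepsilon>0$,
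$$\|{\rm avg}_i\,\psi_i\|_p^p\lesssim B^{\varepsilon-d(d+1)/2}\,{\rm avg}_i\|\psi_i\|_p^p.\tag{8}$$
This is the critical case $p=d(d+1)$ interpolated with $p=\infty$. By Fubini's theorem, (8) also holds in higher dimension if one surjective linear map sends the spectra into these neighborhoods.

Let $\mathcal P_N$ be the space of real polynomials of degree less than $N$, with a Euclidean norm. For $\ell\in\mathcal P_N^*$ put $\ell_i(a)=\ell((\cdot-a)^i)$. Then
$$\ell_i(a')=\sum_{h\le i}\binom ih(a-a')^{i-h}\ell_h(a).\tag{9}$$
Define the convex nonincreasing function
$$G_N(\sigma)=\sum_{i=0}^{N-1}(i-\sigma)_+.$$

**Lemma 1.** *Let $N\ge2$, $p\ge N^2$, $0\le\sigma\le N$ and $\kappa>0$, and let $L$ be a power of two. For $a=0,1/L,\dots,1-1/L$, let $\psi_a$ be a Schwartz function on $\mathcal P_N$ on whose spectrum*
$$|\ell|\asymp\kappa,\qquad\max_{i<N}L^i|\ell_i(a)|\lesssim\kappa L^\sigma.$$
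*Then for every $\varepsilon>0$, uniformly in $\sigma,\kappa,L$,*
$$\|{\rm avg}_a\psi_a\|_p^p\lesssim L^{\varepsilon-G_N(\sigma)}\,{\rm avg}_a\|\psi_a\|_p^p.$$

*Proof.* Rescale so that $\kappa=1$. Fix a large integer $l_0$, and let $B$ be the largest power of two with $B^{l_0}\le L$. We may assume that $L$ is large.

Apply a smooth partition of unity in each coordinate $\ell_i(a)$. One piece is supported in $|\ell_i|\le L^{-2N}$ and has the label $z_i=0$. Each other piece is supported in a set $|\ell_i-z_i|\le B^{-2N}|z_i|$. The multipliers are uniformly bounded on $L^p$, and there are $O((B^{2N}\log L)^N)$ labels $z=(z_i)$. Fix a label with a nonzero piece, and keep the name $\psi_a$ for the pieces with this label.

Let $m_l=\max_i|z_i|B^{li}$, attained at $i=j_l$. We have $m_0\gtrsim1$, $m_{l+1}\ge B^{j_l}m_l$ and $m_{l_0}\lesssim B^{l_0\sigma}$. Hence $\sum_{l<l_0}j_l\le l_0\sigma+1$. Jensen's inequality gives
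$$\sum_{l<l_0}G_N(j_l)\ge l_0G_N(\sigma)-N.\tag{10}$$

Call $l$ good if $|z_i|B^{li}\le B^{-2N}m_l$ for all $i\ne j_l$. Each pair of indices spoils at most $4N+1$ values of $l$. So at most $5N^3$ values are not good.

Let $l$ be good and $j=j_l$. Consider a $B$-adic interval with left endpoint $a'$ and length $B^{-l}$, and write its points as $a=a'+B^{-l}\vartheta$. By (9), on the spectrum of $\psi_a$,
$$\frac{B^{l(i-j)}\ell_i(a')}{\binom ijz_j}=\vartheta^{i-j}+O(B^{-2N}),\qquad j<i<N.$$
Thus (8), with $d=N-1-j$, applies to the means of $\psi_a$ over the $B$ subintervals. It gives the factor $B^{\varepsilon/2-G_N(j)}$. We use Jensen's inequality instead when $d=0$, when $l$ is not good, and to pass from length $B^{-l_0}$ to $1/L$.

Multiply these estimates, use (10) and sum over the labels. The total factor is
$$O\big((B^{2N}\log L)^{Np}B^{5N^5+N}L^{\varepsilon/2-G_N(\sigma)}\big).$$
Since $B\le L^{1/l_0}$, a sufficiently large $l_0$ proves the lemma. ∎

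### 4.2 Perturbation of trajectories

Select one input channel and freeze the initial phases of the others. The system becomes $\dot x=F(t,x,s)$ with scalar $s$, and we write $b_i$ for its vectors (5). All constants below are uniform in the frozen phases.

We let $s$ range over the space $\mathcal U$ spanned by the sines and cosines at the $K$ frequencies of this channel. Its dimension is $M=2K$, and $|s|$ denotes a Euclidean norm on it. A trajectory is a point $y=(x(0),s)\in\mathbb X\times\mathcal U$, with state $x_y(t)$. This space carries Lebesgue measure $dy$. Constants may depend on a bound for $|s|$.

Choose parameters in the following order:

- a small $\eta>0$;
- an integer $D\ge\max\{M,1/\eta\}$;
- an exponent $p\ge\max\{4D^2,(2M+2n)(8D+16)/\eta\}$.

For large $\Lambda$, choose a power of two $L=\Lambda^\zeta$ with $\eta/(8D+16)\le\zeta\le\eta/(4D+8)$. Then $L^{2D+4}\le\Lambda^{\eta/2}$.

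Let $\|\varphi\|_p\le1$, with spectrum in $|\xi|\le2\Lambda$. Bernstein's inequalities give $\|\varphi\|_\infty\lesssim\Lambda^{n/p}$ and $\|\nabla\varphi\|_\infty\lesssim\Lambda^{1+n/p}$. Call a quantity *negligible* if it is $O(L^{-1}\Lambda^{n/p})$. Its $p$th power is then $O(\Lambda^{-2M})$. Moving $x$ by $O(\Lambda^{-1-\eta})$ changes $\varphi$ negligibly.

Let $I=[t_0,t_0+\tau]\subset[0,1]$ with $\tau\le\Lambda^{-\eta}$, and let $Y$ be a scalar function with $Y^{(D)}\in\mathcal U$. We say that $Y$ has *size $\rho$ on $I$* if
$$|Y^{(i)}(t)|\le\rho\tau^{D-i}\qquad(t\in I,\ 0\le i\le2D).$$
Put
$$\Gamma_{y,t}Y=\sum_{i<D}b_i(t;y)\,Y^{(D-1-i)}(t).$$
Let $S_Y^Iy$ be the trajectory with signal $s+Y^{(D)}$ whose state at $t_0$ is $x_y(t_0)+\Gamma_{y,t_0}Y$.

**Lemma 2.** *Let $Y$ have size $\rho\le1$ on $I$, and let $Y^{(D)}$ have norm at most one in $\mathcal U$. Then $y'=S_Y^Iy$ satisfies, on $I$,*
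$$|x_{y'}-x_y-\Gamma_{y,t}Y|\lesssim\rho^2\tau+\Lambda^{-1-\eta},\qquad|b_i(t;y')-b_i(t;y)|\lesssim\rho\tau^{-i}\quad(i<D).\tag{11}$$
*For each fixed $s$, the map $S_Y^I$ acts on $\mathbb X$ as a diffeomorphism with Jacobian $\asymp1$.*

*Proof.* By (5), the following sum telescopes:
$$\Big(\frac d{dt}-F_x\Big)\Gamma_{y,t}Y=F_sY^{(D)}-b_DY.$$
Also $|x_{y'}-x_y|\lesssim\rho\tau$. The first difference in (11) therefore starts at zero and solves the linearized equation with forcing $O(\rho^2+\tau^D)$. Gronwall's inequality and $\tau^{D+1}\le\Lambda^{-1-\eta}$ give the first bound. The second holds because $b_i$ involves at most $i$ derivatives of $s$. Finally, the map of the state at $t_0$ is $O(\tau)$-close to the identity in $C^1$. ∎

### 4.3 Induction on the time scale

Let $A_I(y)={\rm avg}_{t\in I}\,\varphi(x_y(t))$. For $\alpha\ge0$ and $\beta\ge\eta$, define
$$H_\varrho(\alpha,\beta)=\sup_{I,Z}\|A_I\circ S_Z^I-A_I\|_{L^p(|s|\le\varrho)}.$$
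Here $I$ ranges over intervals of length $\tau=\Lambda^{-\beta}$, and $Z$ over polynomials of degree less than $D$ and size $\rho=\Lambda^{-\alpha}$ on $I$. Put
$$\Pi(\alpha,\beta)=\sum_{i=0}^{M-1}\Big[(\alpha-\eta-i\beta)_+-(1+\eta-\alpha-(i+1)\beta)_+\Big].\tag{12}$$
The first term of each pair accounts for an input direction and the second for a state direction. The pairs make $\Pi$ nonpositive wherever $\rho^2\tau\ge\Lambda^{-1-2\eta}$, which includes the range where (11) is too weak.

**Lemma 3.** *For each $\varrho$, $H_\varrho(\alpha,\beta)^p\lesssim\Lambda^{\eta-\Pi(\alpha,\beta)}$.*

*Proof.* **Step 1: the trivial range.** A change of variables gives $H_\varrho\lesssim1$. The gradient bound gives $H_\varrho\lesssim\Lambda^{1+n/p-\alpha-\beta}$. Since $\Pi\le M\alpha$, we obtain $H_\varrho^p\lesssim\Lambda^{-\Pi}$ whenever $\Pi\le0$ or $\alpha+\beta\ge2$.

Otherwise $0<\Pi\le2M$, and some bracket in (12) is positive. This implies
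$$\rho<\Lambda^{-\eta},\qquad\rho^2\tau<\Lambda^{-1-2\eta}.\tag{13}$$
Assume this in Steps 2 to 4. Let $N_0\ge1$ be the number of $i\in\{0,\dots,M-1\}$ with $\alpha-i\beta>\eta$, and let $N=D+N_0\le2D$. Divide $I$ into the $L$ intervals $I_a=t_0+\tau[a,a+1/L]$.

**Step 2: a linear model.** Consider the functions $Y$ with $Y^{(D)}\in\mathcal U$ and $Y^{(i)}(t_0)=0$ for $N\le i<D+M$. Put
$$\tilde Y(\vartheta)=Y(t_0+\tau\vartheta)/(\rho\tau^D),$$
and identify $Y$ with the Taylor polynomial $P\in\mathcal P_N$ of $\tilde Y$ at zero. This is a linear bijection, because $\mathcal U$ is the solution space of a linear equation of order $M$. After rescaling, the lower coefficients of that equation are $O(\tau)$. Hence
$$\|\tilde Y-P\|_{C^{2D}[0,1]}\lesssim\tau|P|.\tag{14}$$
If $\deg P<D$, then $\tilde Y=P$. We use the same identification for polynomials $Z$.

The function $Y$ has size $O(\rho|P|)$ on $I$. By the choice of $N_0$, the norm of $Y^{(D)}$ is $O(\Lambda^{-\eta}|P|)$. So Lemma 2 applies whenever $|P|\le L^{N+3}$.

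Let $I'$ be $I$ or one of the $I_a$. For fixed $y$ define
$$\Phi_{I'}(P)={\rm avg}_{t\in I'}\,\varphi\big(x_y(t)+\Gamma_{y,t}Y\big).$$
Let $Z$ have degree less than $D$ and size $\rho L^{D+1}$ on $I'$. Apply both bounds of (11) to $Y$, and then the first bound to $Z$. On $I'$, the state of $S_Z^{I'}S_Y^Iy$ differs from $x_y+\Gamma_{y,t}(Y+Z)$ by
$$O(\rho^2\tau L^{2N+6}+\Lambda^{-1-\eta})=O(\Lambda^{-1-\eta}),$$
where we used (13). Thus, for $|P|\le L^{N+3}$ and up to a negligible error,
$$\Delta_Z\Phi_{I'}(P)=(A_{I'}\circ S_Z^{I'}-A_{I'})(S_Y^Iy).\tag{15}$$

Fix a nonzero Schwartz function $w_0$ with spectrum in the unit ball. Let $w$ be the multiple of $w_0(P/L^{N+2})$ with $\|w\|_p=1$, and put $\psi_{I'}=w\Phi_{I'}$. Since $|Z|\lesssim L^{D+1}$, we have $\|\Delta_Zw\|_p\lesssim L^{-1}$. The $L^p$ norm of $w$ on $|P|>L^{N+3}$ is also $O(L^{-1})$.

Integrate the $p$th power of the modulus in (15) against $|w|^pdP\,dy$, and change variables by Lemma 2. This gives
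$$\begin{aligned}\|A_{I'}\circ S_Z^{I'}-A_{I'}\|^p_{L^p(|s|\le\varrho)}&\lesssim\int_{|s|\le\varrho+1}\|\Delta_Z\psi_{I'}\|_p^p\,dy+\Lambda^{-2M}\\&\lesssim\|A_{I'}\circ S_Z^{I'}-A_{I'}\|^p_{L^p(|s|\le\varrho+2)}+\Lambda^{-2M}.\end{aligned}\tag{16}$$
Write $\psi_a=\psi_{I_a}$, so that $\psi_I={\rm avg}_a\psi_a$.

**Step 3: the spectra.** Put $|\ell|_a^2=\sum_{i<D}L^{2i}\ell_i(a)^2$. We claim that on the part of the spectrum of $\psi_a$ where $|\ell|\ge1/(2L)$,
$$|\ell|\lesssim\max_{i<N}L^i|\ell_i(a)|\lesssim|\ell|_a\lesssim L^{D-1}|\ell|.\tag{17}$$

The frequencies of $\Phi_{I_a}$ have the form $P\mapsto\sum_{i<D}c_i\tilde Y^{(i)}(\vartheta)$, with $\vartheta\in[a,a+1/L]$ and $|c_i|\lesssim\Lambda$. Let $\ell^0(P)=\sum_{i<D}c_iP^{(i)}(\vartheta)$. Then $\ell^0_i(\vartheta)=0$ for $i\ge D$, so (17) holds for $\ell^0$ with $\vartheta$ in place of $a$. By (9), moving the base point by at most $1/L$ changes each term by a bounded factor.

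By (14) and the choice of $w$, the actual frequency $\ell$ differs from such an $\ell^0$ by
$$O(\tau|\ell^0|+L^{-N-2})=O(L^{-N-1}|\ell|).$$
An error of this size preserves (17).

**Step 4: decoupling.** Let $Z$ have size $\rho$ on $I$, so that $|Z|\lesssim1$. The frequencies $|\ell|\lesssim1/L$ contribute negligibly to $\|\Delta_Z\psi_I\|_p$. Split the rest of each $\psi_a$ by smooth dyadic cutoffs in $|\ell|$ and in $|\ell|_a$. By (17), this produces $O(\log^2\Lambda)$ pieces $\psi_a^{\kappa,k}$ on whose spectra
$$|\ell|\asymp\kappa,\qquad|\ell|_a\asymp\kappa L^{D-k},\qquad\kappa\ge1/L,\quad1\le k\le D.$$
Here $k$ is real. On these frequencies $\Delta_Z$ has norm $O(\min\{1,\kappa\})$, and Lemma 1 applies with $\sigma=D-k$.

To bound an individual piece, let
$$Z_i=c\,\kappa^{-1}L^{k-D+i}(\vartheta-a)^i,\qquad i<D,$$
with a small constant $c>0$. On the support of the second cutoff, the vector $(\ell(Z_i))_{i<D}$ has length between a positive constant and one. This cutoff can therefore be written as $\sum_i\chi_i\,(e^{{\rm i}\ell(Z_i)}-1)$, where the $\chi_i$ are uniformly smooth, compactly supported functions of that vector. Hence
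$$\|\psi_a^{\kappa,k}\|_p\lesssim\sum_{i<D}\|\Delta_{Z_i}\psi_a\|_p.$$
In the original units, $Z_i$ has size $\rho L^k/\kappa\le\rho L^{D+1}$ on $I_a$, and it does not depend on $y$. Integrating in $y$ and using (16), we obtain
$$H_\varrho(\alpha,\beta)^p\lesssim\Lambda^{-2M}+L^{\eta/3}\max_{\kappa,k}\ \min\{1,\kappa\}^pL^{-G_N(D-k)}H_{\varrho+2}(\alpha-k\zeta+\log_\Lambda\kappa,\ \beta+\zeta)^p.\tag{18}$$

**Step 5: closing the induction.** Comparing (12) term by term gives
$$\Pi(\alpha,\beta)-\Pi(\alpha-k\zeta,\beta+\zeta)\le\zeta\sum_{i=0}^{N_0-1}(k+i)+\zeta\sum_{i=1}^M(k-i)_+\le\zeta\,G_N(D-k).\tag{19}$$
The last inequality uses $D\ge M$. Moreover, $\Pi$ is nondecreasing and $2M$-Lipschitz in $\alpha$. The shift by $\log_\Lambda\kappa$ thus costs at most $\min\{1,\kappa\}^{-2M}$, which is absorbed because $p\ge2M$.

By Step 1, (18) and (19), induction on $l$ gives, for every $\varrho$,
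$$H_\varrho(\alpha,\beta)^p\lesssim L^{l\eta/3}\Lambda^{-\Pi(\alpha,\beta)}\qquad\text{when }\beta\ge\max\{\eta,2-l\zeta\}.$$
Take $l=\lceil2/\zeta\rceil$, which is bounded independently of $\Lambda$. ∎

### 4.4 Proof of Proposition 1

We may assume that $\Lambda$ is large and $\|\varphi\|_p=1$. By compactness, there is $D_0$ such that the $b_{j,i}$ with $i<D_0$ span $\mathbb R^n$ throughout $\mathcal S$. Take $\eta<1/(2D_0+3)$, so that $D>D_0$. Put
$$\tau=\Lambda^{-\eta},\qquad I=[0,\tau],\qquad\rho=\Lambda^{-1+(D_0+1)\eta}.$$
Invariance gives $\int\varphi\,d\mathbb P=\int A_I\,d\mathbb P$. It therefore suffices to bound $\int_{\mathcal O}|A_I|^pd\mathbb P$ for a small neighborhood $\mathcal O$ of each point of $\mathcal S$.

At such a point, a smooth conic partition of unity gives $\varphi=\sum_{j=1}^m\varphi_j$, with $\|\varphi_j\|_p\lesssim1$ and
$$\max_{i<D_0}|\xi^\top b_{j,i}|\gtrsim\Lambda\quad\text{on the spectrum of }\varphi_j.$$
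By continuity this persists for $t\in I$ and for all nearby initial states and signals. Replace $\varphi$ by $\varphi_j$, select channel $j$ and freeze the other phases. Let $\mathcal O'\subset\mathbb X\times\mathcal U$ be a bounded neighborhood on which the last bound holds.

Average over polynomials $Z$ of degree less than $D$ and size $\rho$, using a fixed smooth compactly supported probability density in the rescaled coefficients. In these coordinates the functional $Z\mapsto\xi^\top\Gamma_{y,t}Z$ has norm $\gtrsim\Lambda\rho\tau^{D_0}=\Lambda^\eta$. Hence the mean of $\varphi(x_y(t)+\Gamma_{y,t}Z)$ decays faster than any power of $\Lambda$. By (11), the mean of $A_I(S_Z^Iy)$ is negligible on $\mathcal O'$. Lemma 3 now gives
$$\int_{\mathcal O'}|A_I|^pdy\lesssim H_\varrho(1-(D_0+1)\eta,\eta)^p+\Lambda^{-2M}\lesssim\Lambda^{-M+C_1\eta},\tag{20}$$
where $C_1$ depends only on $M$ and $D_0$.

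It remains to pass from Lebesgue measure to $\mathbb P$. Let $\delta=\Lambda^{-1-\eta}$, and let $s_\theta\in\mathcal U$ be the signal of channel $j$ with initial phases $\theta$. The function $A_I$ changes negligibly on balls of radius $\delta$. For small $\mathcal O$ this yields
$$\sup_{x:(x,\theta)\in\mathcal O}|A_I(x,s_\theta)|^p\lesssim\delta^{-n-M}\int_{\mathcal O'\cap\{|s-s_\theta|\le\delta\}}|A_I|^pdy+\Lambda^{-2M}.$$
For each $s$, the phases of channel $j$ with $|s-s_\theta|\le\delta$ have Haar measure $O(\delta^K)$. Integrate over these phases, and then over the frozen ones. Since the $\theta$-marginal of $\mathbb P$ is Haar measure, (20) gives
$$\int_{\mathcal O}|A_I|^pd\mathbb P\lesssim\delta^{K-n-M}\Lambda^{-M+C_1\eta}\le\Lambda^{n-K+(C_1+n+K)\eta}.$$
Choose $\eta$ small and apply Hölder's inequality. ∎

### 4.5 Completion of the proof

For b, take $\varepsilon=1/2$ in (7) and sum over the dyadic frequency components of an arbitrary smooth $\varphi$. The sum converges, so $|\int\varphi\,d\nu|\lesssim\|\varphi\|_p$. Thus $\nu$ has a density in $L^q$ with $q=p/(p-1)$. This also proves a when $K>n$.

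Let $K\le n$ and $0<\varepsilon<1$. Given $N'$ balls of radius $\delta$, choose a smooth $\varphi$ with values in $[0,1]$ that equals one on them, is supported in the doubled balls, and has gradient $O(1/\delta)$. Its component at frequency $\Lambda$ has $L^p$ norm
$$O\big(\min\{1,(\Lambda\delta)^{-1}\}(N'\delta^n)^{1/p}\big).$$
Summing (7) shows that the union of the balls has $\nu$-measure $O((N'\delta^{K-\varepsilon})^{1/p})$.

Suppose that a set has dimension less than $\sigma$, where $\sigma<K-\varepsilon$. For every $l_1$ it can be covered by balls of radii $2^{-l}$, $l\ge l_1$, with at most $2^{l\sigma}$ balls of each radius. Its $\nu$-measure is therefore $O(\sum_{l\ge l_1}2^{-l(K-\varepsilon-\sigma)/p})$, which tends to zero. This proves a.

For c, regard $(x,s)$ as the state and $\dot s$ as the signal. This system has order $n+m$, and $\dot s$ is a multisine with the same frequencies. Its vectors (5) are the unit vectors in the $s$-directions and the vectors $(b_{j,i},0)$. The image of $\mathcal S$ is thus a compact set of regular points, and the proof of b applies. ∎

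## 5 Proofs of Theorems 2 and 3

### 5.1 Proof of Theorem 2

Suppose that $\xi\ne0$ annihilates all $b_{j,i}$ at a point of $\mathcal S$, and let $\dot\xi=-F_x^\top\xi$. The $i$th time derivative of $\xi^\top b_{j,0}$ is $(-1)^i\xi^\top b_{j,i}$. By analyticity, $\xi^\top g=0$ along the whole orbit.

Normalize $\xi$ to unit length and take a limit of time averages. We obtain an invariant probability measure on $\Omega\times S^{n-1}\times\mathbb T^{mK}$. Its $\theta$-marginal is Haar measure, and $\xi^\top g=0$ on its support $\Sigma$.

We claim that if a smooth function $h(x,\xi,s)$ vanishes on $\Sigma$, then so does $\partial h/\partial s_j$. The Jacobian of $(s_j,\dots,s_j^{(K-1)})$ with respect to the phases of channel $j$ is a trigonometric polynomial. Its coefficient of $\exp({\rm i}\sum_k\theta_{jk})$ is a nonzero multiple of a Vandermonde determinant, so it is nonzero almost everywhere.

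If the claim fails, this Jacobian and $\partial h/\partial s_j$ are both nonzero on a subset of $\Sigma$ of positive measure. The time derivatives $h,\dot h,\dots,h^{(2n-1)}$ vanish on $\Sigma$. The highest derivative of $s_j$ in $h^{(i)}$ is $s_j^{(i)}$, and $\partial h^{(i)}/\partial s_j^{(i)}=\partial h/\partial s_j$. Since $K\ge2n$, these $2n$ functions have independent differentials on the subset. It therefore lies in a submanifold of dimension
$$(2n-1+mK)-2n=mK-1.$$
Its projection to $\mathbb T^{mK}$ is Haar-null, which is a contradiction.

Now let $X(x)$ be a vector field with $\xi^\top X=0$ on $\Sigma$. Differentiating in time and using $\xi^\top g=0$ gives
$$\xi^\top[f,X]+\sum_ju_j\,\xi^\top[g_j,X]=0\quad\text{on }\Sigma.$$
The matrix $\partial u/\partial s$ is diagonal and invertible. By the claim, each $\xi^\top[g_j,X]$ vanishes on $\Sigma$, and then so does $\xi^\top[f,X]$. Starting with $X=g_j$, we find that the unit vector $\xi$ annihilates all the iterated brackets. This contradicts the hypothesis. The density follows from Theorem 1b, since $2n\ge n+1$. ∎

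### 5.2 Proof of Theorem 3

We use Vessella's inequality in the form of [21, Theorem 4]. Suppose that all derivatives of order $k$ of $h$ are bounded by $C_2^{k+1}k!$ on the ball of radius $2r_0$. Let $\mathcal A$ be a subset of measure $c>0$ of the concentric ball $\mathcal B$ of radius $r_0$. Then
$$\sup_{\mathcal B}|h|\le C\Big(\int_{\mathcal A}|h|\Big)^{\gamma_0},\tag{21}$$
where $C$ and $\gamma_0>0$ depend only on $C_2,r_0,c$ and the dimension.

Define
$$h(x,u)=\nabla\hat V^\top(f+gu)+Q+U(\hat u)+2\hat v^\top R(u-\hat u).$$
This function is affine in $u$, and
$$U(\hat u)-2\hat v^\top R\hat u=-2\lambda^2\sum_jr_j\ln\cosh(\hat v_j/\lambda).$$
So Assumption 2 gives the derivative bounds needed in (21). Along the run,
$$E(t)/T={\rm avg}_{[t-T,t]}\,h=h(x(t),u(t))+O(T)+o(1).$$

Take an occupation measure along intervals that realize $\mathcal E$. The map $(x,s)\mapsto(x,u)$ in (3) is a diffeomorphism onto its image. By Theorem 1c, the limiting distribution of $(x,u)$ has a density $\pi$ with a uniform $L^q$ bound, and $\int|h|\pi\lesssim\mathcal E+T$.

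The set where $\pi\ge1/(2|\mathcal B|)$ carries at least half of the mass. By Hölder's inequality its Lebesgue measure has a uniform positive lower bound. Apply (21) to a subset of that measure, and interpolate with the $C^3$ bound on $h$. We obtain
$$\|h\|_{C^2(\mathcal B)}\lesssim(\mathcal E+T)^\gamma,\qquad\gamma=\gamma_0/3.$$

By Assumption 2, $h$ and its gradient vanish at $(0,0)$. Since $U(u)\ge u^\top Ru$, a suitable choice of $C$ gives
$$|h|\le\epsilon\,(Q+U(u))\quad\text{on }\Omega\times[-\lambda,\lambda]^m.$$

Under the policy $\hat u$ we have $\dot{\hat V}=h-Q-U\le-(1-\epsilon)(Q+U)$. The trajectory from $x_0$ therefore stays in $\Omega$, and its cost is at most $\hat V(x_0)/(1-\epsilon)$. It tends to zero by Barbalat's lemma.

For any input that meets the constraint, convexity gives $U(u)\ge U(\hat u)+2\hat v^\top R(u-\hat u)$. Hence $\dot{\hat V}\ge-(1+\epsilon)(Q+U)$ while the state is in $\Omega$.

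A trajectory of finite cost has times $t_k\to\infty$ with $x(t_k)\to0$. Integrate up to $t_k$, starting from the last earlier visit to $\partial\Omega$ if there is one, and from time zero otherwise. In both cases $\hat V$ starts at a value at least $\hat V(x_0)$. Thus $V^*(x_0)\ge\hat V(x_0)/(1+\epsilon)$, which completes the proof. ∎

## 6 Examples

### 6.1 Case 1: Linear System

Let $\dot x=Ax+bu_1$, with $A$ Hurwitz and $(A,b)$ controllable, and take $v=0$. Any further inputs have zero columns. Assumption 1 holds. Every solution approaches $X(\theta(t))$, where
$$X(\theta)=\int_0^\infty e^{At}b\,\lambda\tanh\big(s_1(\theta-\omega t)/\lambda\big)\,dt$$
is a smooth function of $K$ phases. The occupation measure is carried by $X(\mathbb T^K)$, which has dimension at most $\min\{K,n\}$. So Theorem 1a is sharp for all $K,n,m$, and in this example there is no density when $K\le n-1$.

### 6.2 Case 2: Nonlinear System

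The nonlinear example of [4] has $\lambda=0.5$ and
$$\dot x_1=-x_1+x_2,\qquad\dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_2(\cos2x_1+2)^2+(\cos2x_1+2)u.$$
For any smooth actor, $b_{1,0}=(0,c)^\top$ with $c>0$, and the first component of $b_{1,1}$ is $c$. Hence every point is regular. Runs exist for small amplitudes and initial states, for example with $v=-3x_2$, which makes the linearization at the origin Hurwitz.

For every run, two rationally independent frequencies give dimension two and PE of all linearly independent analytic features of the state. Three give a state density. Four suffice for Theorem 3.

## 7 Conclusion

This paper gives the exact worst-case dimension, $\min\{K,n\}$, of the limiting state distribution of bounded runs with controllable linearizations and $K$ rationally independent sinusoids per input. A density is guaranteed by $n+1$ sinusoids, or by $2n$ for analytic closed loops under Hörmander's condition alone.

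We have not decided whether $K=n$ already forces a density under Assumption 1, or whether the number $2n$ can be lowered. Boundedness of the run is assumed. Theorem 3 certifies networks with a small Bellman error, and it does not assert that a particular tuning law finds them.
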